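# The Quantum Memory Cost of the Optimal Rate Function in State Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keyl's protocol has the largest rate function among consistent covariant tomography protocols, and it measures all $n$ copies of the state jointly. We ask how much quantum memory any protocol, covariant or not, needs to match this rate when classical memory is free. If the copies arrive one at a time, the required dimension is $1+o(1)$ times that of the largest irreducible representation of $\mathrm U(d)$ in $(\mathbb C^d)^{\otimes n}$. Thus $\binom d2\log_2 n+O(1)$ qubits are needed, and for large $n$ not one qubit of the known streaming implementation can be saved. We also solve the local problem. Matching Keyl's rate near a full-rank state with eigenvalue multiplicities $d_1,\dots,d_r$ takes $\big(\sum_i\binom{d_i}2+o(1)\big)\log_2 n$ qubits, both as memory and as communication between two laboratories. The lower bounds rest on a Remez-type inequality for differential operators.

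## 1 Introduction

### 1.1 Informal Overview

A tomography protocol turns $n$ copies of an unknown state $\rho$ into an estimate $\sigma$. It is given by POVMs $E_n$ on $\mathcal H_n=(\mathbb C^d)^{\otimes n}$ with outcomes in the state space $\mathcal D_d$. Its rate function $I$ records how unlikely each wrong answer is: estimates near $\sigma$ occur with probability about $e^{-nI(\sigma\|\rho)}$.

Write $\sigma=U\operatorname{diag}(x)U^\dagger$ with $x$ decreasing and $x_{d+1}=0$. Keyl's protocol [2] has the rate function

$$S(\sigma\|\rho)=-H(x)-\sum_{k=1}^d(x_k-x_{k+1})\log\Delta_k(U^\dagger\rho U),\tag{1}$$

where $H$ is the Shannon entropy and $\Delta_k$ is the $k$-th leading principal minor. Grootveld, Maloney, Pollack and Wu [1] proved that no consistent covariant protocol does better at any pair of states.

Keyl's measurement is entangled across all $n$ copies, and we ask whether this is necessary. One might expect that it is not. Optimal exponents can usually be approached by measuring short blocks and combining the results classically. This is how [1] approaches the relative entropy $D(\sigma\|\rho)$ at one chosen pair. We will see that a whole rate function is far more expensive.

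Say that a protocol has *rate at least $J$ at $\rho$* if

$$\limsup_{n\to\infty}\frac1n\log\operatorname{Tr}\big(E_n(F)\rho^{\otimes n}\big)\le-\inf_{\sigma\in F}J(\sigma\|\rho)\quad\text{for all closed }F\subseteq\mathcal D_d.\tag{2}$$

This holds whenever the protocol satisfies a large deviation principle with $I\ge J$.

A *streaming protocol with memory $M$* receives the copies one at a time. Between arrivals it keeps an $M$-dimensional quantum register and an unlimited classical record. Its operations are otherwise unrestricted. Keyl's protocol can be streamed by storing one irreducible representation $\mathcal Q_\lambda$ of $\mathrm U(d)$ at a time. With $m=\binom d2$, Weyl's dimension formula shows that this *Schur register* has dimension

$$R_n:=\max_{\lambda\vdash_d n}\dim\mathcal Q_\lambda=(\kappa_d+o(1))\,n^m,\qquad \kappa_d=\max_x\prod_{i<j}\frac{x_i-x_j}{j-i},\tag{3}$$

where $x$ ranges over decreasing probability vectors. For example, $\kappa_2=1$ and $\kappa_3=1/(12\sqrt3)$. Our first result is that the whole register is needed.

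**Theorem 1.1.** *There is a constant $C_d$ with the following property. Let $0\le\gamma<1$ and $c\ge0$. If a streaming protocol with memory $M_n$ has rate at least $(1-\gamma)S-c$ at every full-rank state, then*
$$\liminf_{n\to\infty}M_n/R_n\ge1-C_d\gamma .$$
*Conversely, the rate $(1-\gamma)S$ is attained with $M_n/R_n\to(1-\gamma)^m$. In particular, the least memory that attains Keyl's rate is $(1+o(1))R_n$.*

Neither covariance nor consistency is assumed. Memory $R_n$ suffices to reproduce the statistics of *every* measurement on $\rho^{\otimes n}$. So matching Keyl's exponents, even up to an additive constant, is asymptotically as costly as any measurement task on identical copies.

The proof of Theorem 1.1 uses nearly singular states and very rare errors. It is natural to ask what remains if $\rho$ is known approximately and only small exponents matter. Say that a protocol *attains Keyl's rate near $\tau$* if, for some $r_0>0$, it has rate at least $\min\{S,r_0\}$ at every $\rho$ in some neighborhood of $\tau$.

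For this problem our lower bound holds in a stronger model. Two laboratories hold $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$ copies. A protocol has *Schmidt number at most $M$* if every effect $E_n(F)$ is a sum of operators $|v\rangle\langle v|$ with $v$ of Schmidt rank at most $M$ across this cut. This covers streaming with memory $M$. It also covers unlimited two-way classical communication together with the exchange of $\log_2M$ qubits.

**Theorem 1.2.** *Let $\tau$ be a full-rank state whose eigenvalues have multiplicities $d_1,\dots,d_r$, and put $m(\tau)=\sum_i\binom{d_i}2$.*

*(a) If a protocol with Schmidt number at most $M_n$ attains Keyl's rate near $\tau$, then $\liminf_n M_n/n^{m(\tau)}>0$.*

*(b) For every sequence $\omega_n\to\infty$, some streaming protocol attains Keyl's rate near $\tau$ with memory at most $\omega_n n^{m(\tau)}$ for large $n$.*

Each pair of equal eigenvalues therefore costs $\log_2n$ qubits. Near a state with simple spectrum, any unbounded memory is enough. In an arbitrarily small neighborhood of the maximally mixed state, the full order $n^m$ is already required.

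The qubit case suggests why. Let $\sigma$ and $\rho$ have perpendicular Bloch vectors $\vec a$ and $\vec b$. Then (1) gives
$$S(\sigma\|\rho)=S(\tfrac12\mathbf 1\|\rho)+\tfrac12|\vec a|\log(1-|\vec b|^2)+O(|\vec a|^2),$$
which has a concave kink at $\vec a=0$. Suppose two laboratories run Keyl's protocol separately and find short opposite vectors $\pm\vec a$. This outcome is exponentially more likely than Keyl's rate permits for the natural compromise $\frac12\mathbf 1$. The joint measurement instead tests whether the two total spins form a singlet, and that state has Schmidt rank of order $n$.

### 1.2 Outline of Proof

**Sketch of proof of Theorem 1.1.**

*Step I: Schur sampling is forced.* Applying (2) to nearly singular states shows that the reported spectrum must agree with the Young diagram, except with superexponentially small probability.

*Step II: The memory acts locally.* Cut the stream shortly before its end. A typical classical record defines an operator $V$ on $\mathcal Q_\lambda$ of rank at most $M_n$. By Step I, $V$ barely changes the Young diagram of all $n$ copies. It follows that $V$ barely lowers the highest-weight vector, in any basis.

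*Step III: Local operators have almost full rank.* Such a $V$ is very close to a differential operator of small order. A Remez-type inequality shows that this operator can be very small only on a subspace of small dimension.

**Sketch of proof of Theorem 1.2.** For (a), some effect must detect the singlet of the stabilizer of $\tau$. Keyl's rate forces a component of that effect to be almost invariant under the complexified stabilizer, and the same inequality bounds its Schmidt rank. For (b), we estimate the eigenspaces from short blocks and keep a Schur register only inside each eigenspace.

### 1.3 Related work and discussion

The optimality of (1) is proved in [1]. Its sequel [3] shows that several sample-optimal protocols have smaller rates. Sequential Schur sampling is known [4, 5, 6], and Hu et al. [7] use it for sample-optimal tomography with logarithmically many qubits. The achievability half of Theorem 1.1 is that construction. Our contribution to that theorem is the converse.

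Lower bounds for tomography with limited entanglement [8, 9, 10] and for learning with limited memory [11] concern how sample complexity grows with the dimension. At fixed $d$, single-copy measurements already have the optimal order of sample complexity, so that criterion forces no memory growing with $n$.

Memory bounds logarithmic in $n$ appear in the compression of $\rho^{\otimes n}$ [12], where the quantum state itself must be recovered. With vanishing error and a classical side memory, the quantum part can be an arbitrarily small multiple of $\log n$ [13]. We know of no earlier memory lower bound for attaining a tomographic rate function.

Several of our tools have classical models. Lemma 3.2 is a noncommutative analogue of the product inequalities of Gelfond and Bombieri [15], and its proof adapts the normal-ordering identity of Newman and Shapiro [14] (see also [16]). The dimension count in Proposition 3.1 makes quantitative the usual proof that the Weyl algebra is an Ore domain. The polynomial model of $\mathcal Q_\lambda$ is the Borel–Weil realization.

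**Open problems.** We do not determine the best constant $C_d$, the sharp constant for two laboratories, or whether the factor $\omega_n$ in Theorem 1.2 can be removed.

### Notation

The dimension $d\ge2$ is fixed. For a vector $x$ we write $x_{\le j}=\sum_{i\le j}x_i$, $x_{>j}=\sum_{i>j}x_i$ and $\|x\|_*=\max_j|x_{\le j}|$. Constants $C$ never depend on $n$ and may change from line to line.

## 2 Preliminaries

### 2.1 Schur–Weyl duality and weights

We use standard facts from [17] and [1, Section 2]. We have $\mathcal H_n=\bigoplus_{\lambda\vdash_dn}\mathcal P_\lambda\otimes\mathcal Q_\lambda$, with projections $\Pi_\lambda$ onto the summands. The operator $g^{\otimes n}$ acts on $\mathcal Q_\lambda$ by $q_\lambda(g)$, a polynomial of degree $n$ in $g$. Moreover,
$$\dim\mathcal Q_\lambda\le(n+1)^m,\qquad e^{nH(\lambda/n)}/\operatorname{poly}(n)\le\dim\mathcal P_\lambda\le e^{nH(\lambda/n)}.$$
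The unit highest-weight vector $\phi_\lambda$ satisfies, for all $g$ and all lower triangular $h$,

$$\langle\phi_\lambda|q_\lambda(g)|\phi_\lambda\rangle=\prod_k\Delta_k(g)^{\lambda_k-\lambda_{k+1}},\qquad\langle\phi_\lambda|q_\lambda(h)=\prod_ih_{ii}^{\lambda_i}\,\langle\phi_\lambda| .\tag{4}$$

The *depth* of a weight $\alpha$ below $\lambda$ is $\sum_{j<d}(\lambda-\alpha)_{\le j}$. For weights of $\mathcal Q_\lambda$ every summand is nonnegative. Let $P_{>K}$ project onto the weights of depth greater than $K$. Lower triangular matrices preserve its range.

### 2.2 Keyl's rate

We use (1) for all $\rho>0$, normalized or not. It is independent of the choice of $U$, jointly continuous, and equal to $D(\sigma\|\rho)$ for commuting arguments [1, 2]. With $\Theta_k=\Delta_k/\Delta_{k-1}$, it reads

$$S(\sigma\|\rho)=\sum_kx_k\log\frac{x_k}{\Theta_k(U^\dagger\rho U)}.\tag{5}$$

Write $U^\dagger\rho U=T^\dagger\operatorname{diag}(\Theta)T$ with $T$ upper unitriangular. By Jensen's inequality, the root fidelity of $\sigma$ and $\rho$ is
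$$\|\operatorname{diag}(\Theta)^{1/2}\,T\operatorname{diag}(x)^{1/2}\|_1\ge\sum_k\sqrt{x_k\Theta_k}\ge e^{-S/2}.$$
The Fuchs–van de Graaf inequality then gives

$$S(\sigma\|\rho)\ge-\log\operatorname{Tr}\rho+\tfrac14\big\|\sigma-\rho/\operatorname{Tr}\rho\big\|_1^2 .\tag{6}$$

This argument applies to the right side of (5) even if $x$ is not ordered.

Keyl's protocol measures $\lambda$, applies the POVM $\dim\mathcal Q_\lambda\; q_\lambda(U)|\phi_\lambda\rangle\langle\phi_\lambda|q_\lambda(U)^\dagger\,dU$, and reports $\sigma=U\operatorname{diag}(\lambda/n)U^\dagger$. By (4), on input $\rho^{\otimes n}$ the outcome $(\lambda,U)$ has density at most

$$(n+1)^me^{-nS(\sigma\|\rho)}.\tag{7}$$

### 2.3 Streaming protocols

Suppose the register holds $\mathcal Q_\lambda$ when a copy arrives. Measure the decomposition $\mathcal Q_\lambda\otimes\mathbb C^d=\bigoplus_i\mathcal Q_{\lambda+e_i}$ and keep the summand obtained. Iterating measures $\lambda$ and a basis of $\mathcal P_\lambda$ while leaving $\mathcal Q_\lambda$ intact [4, 6]. This implements Keyl's POVM with memory $R_n$. Running it on $\lfloor(1-\gamma)n\rfloor$ copies proves the achievability statement of Theorem 1.1.

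Now take any streaming protocol with memory $M$, and any $\ell\le n$. Refine its action on the first $\ell$ copies so that each classical record $y$ has a single Kraus operator $\Lambda_y:\mathcal H_\ell\to\mathbb C^M$. Then

$$E_n(F)=\int(\Lambda_y\otimes\mathbf 1)^\dagger G_y(F)(\Lambda_y\otimes\mathbf 1)\,dy,\qquad\int\Lambda_y^\dagger\Lambda_y\,dy=\mathbf 1,\tag{8}$$

where $dy$ is a measure on records and $G_y$ is a POVM on $\mathbb C^M\otimes\mathcal H_{n-\ell}$. In particular, the Schmidt number is at most $M$.

## 3 A Remez-type inequality for differential operators

The classical Remez inequality says that a polynomial of low degree cannot be very small on a large set. We need an analogue for operators and subspaces.

Fix $p\ge1$ variables $z_j$ and put $\xi_j=n^{-1}\partial/\partial z_j$. A differential operator with polynomial coefficients has a unique expression $X=\sum x_{\alpha\beta}z^\alpha\xi^\beta$. Reading $z$ and $\xi$ as commuting variables gives its *symbol*. Its *degree* is the total degree of the symbol, and its *order* is the degree in $\xi$.

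For symbols and polynomials, $|\cdot|$ denotes the sum of the absolute values of the coefficients. Let $\mathrm{Pol}_n$ be the space of polynomials of degree at most $n$ in each $z_j$. For $f\in\mathrm{Pol}_n$ we have $|\xi_jf|\le|f|$, and hence $|Xf|\le|X||f|$. For $f$ of degree $O(n)$ the same bound holds with a factor $e^{O(n)}$, and $|f|$ agrees with the supremum of $f$ on the unit polydisc up to a factor $\operatorname{poly}(n)$.

**Proposition 3.1.** *For all integers $p,A\ge1$ and all $\varepsilon>0$ there is $B$ with the following property. Let $V$ have degree at most $An$, order at most $K$, and $|V|\ge e^{-n}$. If $|Vf|\le e^{-Bn}|f|$ for all $f$ in a subspace $\mathcal W\subseteq\mathrm{Pol}_n$, then*
$$\dim\mathcal W\le(pK/n+\varepsilon)(n+1)^p .$$

The main ingredient is that a product of two operators cannot be superexponentially small.

**Lemma 3.2 (Product inequality).** *There is $C=C(p,A)$ such that $|XY|\ge e^{-Cn}|X||Y|$ for all differential operators $X,Y$ of degree at most $An$.*

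*Proof.* Give symbols the inner product in which monomials are orthogonal and
$$\|z^\alpha\xi^\beta\|^2=\alpha!\,\beta!\,2^{|\beta|}n^{-|\alpha|-|\beta|}.$$
In degree at most $2An$, the norms $\|\cdot\|$ and $|\cdot|$ agree up to $e^{Cn}$. Multiplication of symbols by $z_j$ has adjoint $n^{-1}\partial_{z_j}$, and multiplication by $\xi_j$ has adjoint $2n^{-1}\partial_{\xi_j}$.

Let $L_X$ denote composition with $X$ on the left, acting on symbols. Then $L_{z_j}=z_j$ and $L_{\xi_j}=\xi_j+n^{-1}\partial_{z_j}$. List the generators $z_j,\xi_j$ as $g_1,\dots,g_{2p}$. A direct computation gives
$$[L_{g_i}^\dagger,L_{g_j}]=n^{-1}\delta_{ij}.$$
The partial derivatives $\partial_i$ of the symbol are derivations for the operator product. Therefore $[L_{g_i}^\dagger,L_X]=n^{-1}L_{\partial_iX}$. It follows that

$$L_Z^\dagger L_X=\sum_{\alpha\in\mathbb N^{2p}}\frac{n^{-|\alpha|}}{\alpha!}L_{\partial^\alpha X}L_{\partial^\alpha Z}^\dagger .\tag{9}$$

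Indeed, (9) is trivial for $Z=1$. It passes from $Z$ to $Zg_i$ by the commutation relation and the rule $\partial^\alpha(Zg_i)=(\partial^\alpha Z)g_i+\alpha_i\partial^{\alpha-e_i}Z$.

Fix $Y$ and define the seminorm $\|X\|_Y=\|XY\|$. By (9),
$$\|X\|_Y^2=\sum_\alpha t_\alpha,\qquad\|n^{-1}\partial_iX\|_Y^2=\sum_\alpha\frac{\alpha_i}{n}t_\alpha,\qquad t_\alpha:=\frac{n^{-|\alpha|}}{\alpha!}\|L_{\partial^\alpha X}^\dagger Y\|^2 .$$
Since $t_\alpha=0$ for $|\alpha|>An$, the map $n^{-1}\partial_i$ increases $\|X\|_Y$ by a factor of at most $\sqrt A$.

Multiplying the symbol of $X$ by $z_j$ gives $L_{z_j}X$, and multiplying it by $\xi_j$ gives $L_{\xi_j}X-n^{-1}\partial_{z_j}X$. The maps $L_{g_i}$ have bounded norm in degree at most $2An$. Hence, in degree at most $An$, each map $n^{-1}\partial_i$ and each multiplication of the symbol by $g_i$ increases $\|\cdot\|_Y$ by at most a constant factor $C_1$.

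Taylor's formula expresses each coefficient of $X$ through these maps, as an identity of symbols:
$$x_\alpha=\frac1{\alpha!}\sum_\beta\frac{(-g)^\beta}{\beta!}\,\partial^{\alpha+\beta}X .$$
All intermediate symbols have degree at most $An$. Thus
$$|x_\alpha|\,\|Y\|\le\frac{(C_1n)^{|\alpha|}}{\alpha!}\sum_\beta\frac{(C_1^2n)^{|\beta|}}{\beta!}\,\|XY\|\le e^{Cn}\|XY\| .$$
Summing over $\alpha$ and comparing the two norms proves the lemma. ∎

*Proof of Proposition 3.1.* We may assume that $K\le n$ is an integer. Choose an integer $T\ge p(A+1)/\varepsilon$. Let $X$ range over the span of the $z^\alpha\xi^\beta$ with all $\alpha_j<Tn$ and all $\beta_j\le n-K$. This space has dimension $(Tn)^p(n-K+1)^p$. Each product $XV$ maps $\mathrm{Pol}_n$ into the polynomials of degree less than $(T+A+1)n$ in each variable.

Suppose the conclusion fails. Let $\mathcal W^\perp\subseteq\mathrm{Pol}_n$ be the orthogonal complement of $\mathcal W$ for the standard inner product on coefficients. Then
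$$\dim\mathcal W^\perp<(1-pK/n-\varepsilon)(n+1)^p\le\frac{(Tn)^p(n-K+1)^p}{((T+A+1)n)^p}.$$
Counting linear conditions, we find $X$ with $|X|=1$ such that $Z=XV$ vanishes on $\mathcal W^\perp$. Splitting a monomial along $\mathcal W\oplus\mathcal W^\perp$ gives $|Zz^\alpha|\le e^{(C-B)n}$ for every $z^\alpha\in\mathrm{Pol}_n$.

Write $Z=\sum_\beta c_\beta(z)\xi^\beta$. Only $\beta$ with all $\beta_j\le n$ occur. Applying $Z$ to $(z-w)^\beta$ and then setting $w=z$ gives
$$c_\beta(z)=\frac{n^{|\beta|}}{\beta!}\sum_{\alpha\le\beta}\binom\beta\alpha(-z)^{\beta-\alpha}\,Zz^\alpha .$$
Hence $|Z|\le e^{(C-B)n}$. On the other hand, Lemma 3.2 gives $|Z|\ge e^{-Cn}$. The constants depend only on $p$, $A$ and $T$, so a large $B$ yields a contradiction. ∎

## 4 Keyl's rate requires the whole Schur register

In this section $E_n$ satisfies the hypothesis of Theorem 1.1. Fix $\delta>\gamma$. We first show that the protocol must reveal the Young diagram.

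**Lemma 4.1 (Schur sampling is forced).** *For every $B$ there are a finite Borel partition $(F_i)$ of $\mathcal D_d$ and spectra $x^i$ such that, for large $n$,*
$$\sum_i\operatorname{Tr}\big(E_n(F_i)\Pi^i\big)\le e^{-Bn},\qquad\text{where }\ \Pi^i:=\sum_{\nu:\ \|\nu/n-x^i\|_*>\delta}\Pi_\nu .$$

*Proof.* Fix $t\in(0,1)$ and $\sigma_0=U\operatorname{diag}(x)U^\dagger$. For a projection $P$, put $\rho_P=P+t(\mathbf 1-P)$. Let $1\le j<d$.

If $P$ has rank $j$, Cauchy interlacing gives $\Delta_k(U^\dagger\rho_PU)\le t^{\max(k-j,0)}$. Hence
$$S(\sigma_0\|\rho_P)\ge x_{>j}\log(1/t)-\log d .$$
If $P_0$ projects onto the last $d-j$ columns of $U$, then
$$S(\sigma_0\|\rho_{P_0})\ge x_{\le j}\log(1/t)-\log d .$$
By continuity and compactness, all these bounds hold with a loss of at most $1$ on a closed neighborhood $F$ of $\sigma_0$.

There is a finite set of rank-$j$ projections $P'$ such that each $\rho_P$ is at most some $2\rho_{P'}$. So the hypothesis gives, for large $n$ and uniformly in $P$,
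$$\operatorname{Tr}\big(E_n(F)\rho_P^{\otimes n}\big)\le\big(C_0t^{(1-\gamma)x_{>j}}\big)^n,\qquad\operatorname{Tr}\big(E_n(F)\rho_{P_0}^{\otimes n}\big)\le\big(C_0t^{(1-\gamma)x_{\le j}}\big)^n .$$
Here $C_0$ depends only on $c$ and $d$.

By Schur's lemma, the Haar average of $\rho_P^{\otimes n}$ acts on the $\nu$-block as the scalar $\operatorname{Tr}q_\nu(\rho_P)/\dim\mathcal Q_\nu$. This is at least $(n+1)^{-m}t^{\nu_{>j}}$. Also $\rho_{P_0}^{\otimes n}\ge t^{\nu_{\le j}}\Pi_\nu$, because every weight $\alpha$ of $\mathcal Q_\nu$ has $\alpha_{\le j}\le\nu_{\le j}$.

If $\|\nu/n-x\|_*>\delta$, then for some $j$ either $\nu_{>j}/n<x_{>j}-\delta$ or $\nu_{\le j}/n<x_{\le j}-\delta$. In both cases
$$\operatorname{Tr}\big(E_n(F)\Pi_\nu\big)\le(n+1)^m\big(C_0t^{\delta-\gamma}\big)^n .$$
Choose $t$ with $C_0t^{\delta-\gamma}\le e^{-B-1}$. Cover $\mathcal D_d$ by finitely many such neighborhoods and make them disjoint. Summing over the polynomially many $\nu$ finishes the proof. ∎

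The last copies in the stream will serve as a probe for deep weights.

**Lemma 4.2.** *Let $\lambda\vdash_d\ell$ and $\mu=k(d-1,\dots,1,0)$. Let $\Pi_{\rm low}$ project onto the irreducible components whose highest weight has depth at least $k$ below $\lambda+\mu$. Then for all $v\in\mathcal Q_\lambda$,*
$$\|P_{>d^2k}\,v\|\le d^{\ell/2}2^k\,\|\Pi_{\rm low}(v\otimes\phi_\mu)\| .$$

*Proof.* Embed $\mathcal Q_\lambda$ isometrically and equivariantly in the tensor product $\mathcal T_\lambda$ that has one factor $\wedge^j\mathbb C^d$ for each column of length $j$. Do the same for $\mu$. Then $\mathcal T_\mu$ has $k$ factors of each degree $1\le j<d$, and $\phi_\mu$ is the product of their highest-weight vectors.

Let $e$ be a standard basis tensor of $\mathcal T_\lambda$ of depth greater than $d^2k$. Each factor contributes depth at most $d^2$, so at least $k$ factors of $e$ are not highest-weight vectors. Pair $k$ of them with distinct factors of $\mathcal T_\mu$ of the same degrees. Let $\mathsf A$ be the product of the projections $(\mathbf 1-\mathrm{swap})/2$ on these pairs.

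The range of $\mathsf A$ is invariant. All its weights have depth at least $k$ below $\lambda+\mu$, since each antisymmetrized pair contributes at least one. Hence $\mathsf A\le\Pi_{\rm low}$. In $\mathsf A(e\otimes\phi_\mu)$, every term containing a swap is orthogonal to $v\otimes\phi_\mu$. Therefore
$$\|\Pi_{\rm low}(v\otimes\phi_\mu)\|\ge|\langle\mathsf A(e\otimes\phi_\mu),v\otimes\phi_\mu\rangle|=2^{-k}|\langle e,v\rangle| .$$
There are at most $d^\ell$ choices of $e$, and the claim follows. ∎

Call a density operator $V$ on $\mathcal Q_\lambda$ *$(K,\eta)$-local* if
$$\|P_{>K}\,q_\lambda(U)^\dagger Vq_\lambda(U)\phi_\lambda\|\le\eta\quad\text{for all }U\in\mathrm U(d).$$

**Lemma 4.3 (The memory acts locally).** *Assume $2dm\delta<1$, and put $k=\lfloor2d\delta n\rfloor+1$ and $\ell=n-mk$. For every $B$, all large $n$ and all $\lambda\vdash_d\ell$, there is a $(d^2k,e^{-Bn})$-local density operator on $\mathcal Q_\lambda$ of rank at most $M_n$.*

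*Proof.* Take $\mu$ as in Lemma 4.2. Fix copies of $\mathcal Q_\lambda$ in $\mathcal H_\ell$ and of $\mathcal Q_\mu$ in $\mathcal H_{mk}$, and let $P$ project onto the first. Apply Lemma 4.1 with a large constant $B'$. Using (8), set
$$V_y=P\Lambda_y^\dagger\Lambda_yP,\qquad E_{y,i}=(\Lambda_yP\otimes\mathbf 1)^\dagger G_y(F_i)(\Lambda_yP\otimes\mathbf 1).$$
Since $P\otimes\mathbf 1$ commutes with every $\Pi_\nu$, we have $\int\sum_i\operatorname{Tr}(E_{y,i}\Pi^i)\,dy\le e^{-B'n}$. Also $\int\operatorname{Tr}V_y\,dy=\dim\mathcal Q_\lambda\ge1$. So some $y$ has $V_y\neq0$ and $\sum_i\operatorname{Tr}(E_{y,i}\Pi^i)\le e^{-B'n}\operatorname{Tr}V_y$.

Dividing by $\operatorname{Tr}V_y$ gives a density operator $V$ of rank at most $M_n$ with
$$V\otimes\mathbf 1=\sum_iE_i,\qquad0\le E_i\le\mathbf 1,\qquad\operatorname{Tr}(E_i\Pi^i)\le e^{-B'n}.$$

If $\nu$ has depth at least $k$ below $\lambda+\mu$, then $\|\lambda+\mu-\nu\|_*>2\delta n$. So for each $i$, either $\Pi_{\lambda+\mu}\le\Pi^i$ or $\Pi_{\rm low}\le\Pi^i$. In both cases $\|\Pi_{\rm low}E_i\Pi_{\lambda+\mu}\|\le e^{-B'n/2}$. Summing over the finitely many $i$,
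$$\|\Pi_{\rm low}(V\otimes\mathbf 1)\Pi_{\lambda+\mu}\|=O(e^{-B'n/2}).$$
Both projections commute with $U^{\otimes n}$, so the same bound holds with $q_\lambda(U)^\dagger Vq_\lambda(U)$ in place of $V$. Apply it to $\phi_\lambda\otimes\phi_\mu$, which lies in the range of $\Pi_{\lambda+\mu}$. Lemma 4.2 then gives the claim for large enough $B'$. ∎

**Lemma 4.4 (Local operators have almost full rank).** *For every $\varepsilon>0$ there is $B$ such that the following holds for large $n$. If $|\lambda|\le n$, $K\le n$, and $V$ is a $(K,e^{-Bn})$-local density operator on $\mathcal Q_\lambda$, then*
$$\dim\ker V\le(mK/n+\varepsilon)(n+1)^m .$$

*Proof.* Write $q=q_\lambda$ and $\phi=\phi_\lambda$. Let $u(z)$ be the upper unitriangular matrix with entries $z=(z_{ij})_{i<j}\in\mathbb C^m$. For $v\in\mathcal Q_\lambda$, put $f_v(z)=\langle\phi|q(u(z))|v\rangle$. Then $f_v\in\mathrm{Pol}_n$, and we claim that

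$$\|v\|\le e^{Cn}|f_v| .\tag{10}$$

Every $g$ in a fixed small polydisc around $\mathbf 1$ factors as $hu(z)$, with $h$ lower triangular, $|h_{ii}|\le2$ and $|z_{ij}|\le1$. By (4), $|\langle\phi|q(g)|v\rangle|\le2^n|f_v|$ there. This matrix element is a polynomial of degree at most $n$ in $g$, so Cauchy's estimates bound it by $e^{Cn}|f_v|$ on $\mathrm U(d)$. Now (10) follows from $\|v\|^2=\dim\mathcal Q_\lambda\int|\langle\phi|q(U)|v\rangle|^2dU$.

Next we construct a differential operator that approximates $V$. Give the variable $w_{ij}$ weight $j-i$, and let $\operatorname{wt}(\beta)\ge|\beta|$ be the weighted degree of $w^\beta$. Conjugating $u(w)$ by diagonal matrices shows that a weight vector of depth $t$ corresponds to a polynomial in $w$ that is weighted homogeneous of degree $t$. Choose a linear left inverse of $v\mapsto f_v$, and let $\psi_\beta$ be the image of $w^\beta$. Then, writing $[w^\beta]$ for a coefficient,
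$$(\mathbf 1-P_{>K})v'=\sum_{\operatorname{wt}(\beta)\le K}\big([w^\beta]f_{v'}\big)\,\psi_\beta\qquad(v'\in\mathcal Q_\lambda).$$

We have $u(w)u(z)=u(z+L_zw)$, where the matrix $L_z$ is affine in $z$. For $v'=q(u(z))v$ this gives $f_{v'}(w)=f_v(z+L_zw)$. Thus $[w^\beta]f_{v'}=(D_\beta f_v)(z)$, where $D_\beta$ has symbol $n^{|\beta|}(L_z^{\mathsf T}\xi)^\beta/\beta!$. Define
$$\widetilde V=\sum_{\operatorname{wt}(\beta)\le K}\langle\phi|q(u(z))\,V\,q(u(z))^{-1}|\psi_\beta\rangle\,D_\beta .$$
This operator has order at most $K$ and degree at most $(d+2)n$. With $u=u(z)$, the construction gives
$$f_{Vv}(z)-(\widetilde Vf_v)(z)=\langle\phi|q(u)Vq(u)^{-1}P_{>K}\,q(u)|v\rangle .$$

For $z$ in the unit polydisc, write $u=hU^\dagger$ with $U$ unitary and $h$ lower triangular. The norms of $h$ and $h^{-1}$ are bounded. By (4), and because $q(h)^{-1}$ preserves the range of $P_{>K}$, the right side equals
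$$\prod_ih_{ii}^{\lambda_i}\ \langle\phi|q(U)^\dagger Vq(U)P_{>K}\;q(h)^{-1}P_{>K}\,q(u)|v\rangle .$$
Locality, $V=V^\dagger$ and (10) now give
$$|f_{Vv}-\widetilde Vf_v|\le e^{(C-B)n}|f_v| .$$

The largest eigenvalue of $V$ is at least $(n+1)^{-m}$. Taking $v$ to be a corresponding eigenvector shows that $|\widetilde V|\ge e^{-n}$ for large $B$ and $n$. Finally, apply Proposition 3.1 to $\mathcal W=\{f_v:v\in\ker V\}$. ∎

*Proof of Theorem 1.1.* Put $C_d=2dm^2+2md^3/\kappa_d$. We may assume $2d^3\gamma<1$, since otherwise the lower bound is trivial. Take $\delta>\gamma$ with $2d^3\delta<1$.

In Lemma 4.3, choose $\lambda$ with $\dim\mathcal Q_\lambda=R_\ell$. Lemma 4.4 gives, for large $n$,
$$M_n\ge R_\ell-(md^2k/n+\varepsilon)(n+1)^m .$$
By (3),
$$\liminf_n M_n/R_n\ge(1-2dm\delta)^m-(2md^3\delta+\varepsilon)/\kappa_d .$$
Letting $\varepsilon\downarrow0$ and $\delta\downarrow\gamma$ proves the lower bound. Achievability was shown in Section 2.3. ∎

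## 5 The entanglement cost near a given state

We now prove Theorem 1.2(a). Choose a basis in which $\tau=\bigoplus_iy_i\mathbf 1_{d_i}$ with $y_1>\dots>y_r>0$, and put $p=m(\tau)$. Let $\mathrm{GL}_\tau$ and $\mathrm U_\tau$ be the groups of block-diagonal invertible and unitary matrices. Let $\mathcal Q_\lambda^\tau\subseteq\mathcal Q_\lambda$ be the irreducible $\mathrm{GL}_\tau$-module generated by $\phi_\lambda$.

By the inverse function theorem, states near $\tau$ have smooth coordinates $\sigma=e^X\sigma'e^{-X}$. Here $\sigma'$ is a block-diagonal state, and $X$ is anti-Hermitian with zero diagonal blocks.

For $\rho>0$, write $\rho=T^\dagger\Gamma(\rho)T$ with $T$ block upper unitriangular and $\Gamma(\rho)$ block diagonal. The blocks of $\Gamma(\rho)$ are the successive Schur complements. A block-diagonal $\sigma'$ near $\tau$ is brought to decreasing diagonal form by an element of $\mathrm U_\tau$. Congruence by an upper unitriangular matrix preserves leading minors, so for such $\sigma'$,

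$$S(\sigma'\|\rho)=S(\sigma'\|\Gamma(\rho)).\tag{11}$$

**Lemma 5.1.** *Let $\mathcal N$ be a compact ball of full-rank block-diagonal states centered at $\tau$. There is $C$ such that the following holds for small $s>0$. If $S(\sigma\|\rho)\le D(\tau\|\rho)+s^2$ for all $\rho\in\mathcal N$, then $S(\sigma\|\rho)\ge D(\tau\|\rho)-Cs^2$ for all $\rho\in\mathcal N$.*

*Proof.* Taking $\rho=\tau$ and using (6) gives $\|\sigma-\tau\|=O(s)$. So $\sigma=e^X\sigma'e^{-X}$ with $X$ and $\sigma'-\tau$ of size $O(s)$. For $\rho\in\mathcal N$ the commutator $[\rho,X]$ has zero diagonal blocks, and hence $\Gamma(e^{-X}\rho e^X)=\rho+O(s^2)$. By (11),
$$S(\sigma\|\rho)=S(\sigma'\|\rho)+O(s^2)\quad\text{uniformly on }\mathcal N .$$

If $\sigma'\ne\tau$, let $\rho$ be the state proportional to $\tau\exp\big(-a(\sigma'-\tau)/\|\sigma'-\tau\|_2\big)$. Here $a>0$ is a constant small enough that $\rho\in\mathcal N$. This $\rho$ commutes with $\sigma'$, so
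$$S(\sigma'\|\rho)-D(\tau\|\rho)=D(\sigma'\|\tau)+a\|\sigma'-\tau\|_2 .$$
The hypothesis therefore forces $\|\sigma'-\tau\|=O(s^2)$. Evaluating (5) for $\sigma'$ and $\tau$ with the same $U\in\mathrm U_\tau$ gives $S(\sigma'\|\rho)=D(\tau\|\rho)+O(s^2)$ on all of $\mathcal N$. ∎

Part (a) is trivial for $p=0$, so assume $p\ge1$ for the rest of this section. Let $\zeta$ be the weight whose $i$-th block is $(d_i-1,d_i-3,\dots,1-d_i)$. Let $\pi_N$ be the irreducible representation of $\mathrm{GL}_\tau$ with highest weight $N\zeta$. It is self-dual, and the center of $\mathrm{GL}_\tau$ acts trivially on it.

**Lemma 5.2 (Almost invariant operators have large rank).** *For every neighborhood $\Omega$ of $\mathbf 1$ in $\mathrm{GL}_\tau$ there are $\varepsilon,c>0$ such that the following holds for large $N$. If $V\ne0$ and*
$$\|\pi_N(g)V\pi_N(g)^{-1}\|\le e^{\varepsilon N}|\operatorname{Tr}V|\quad\text{for all }g\in\Omega,$$
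*then $\operatorname{rank}V\ge cN^p$.*

*Proof.* Write $\pi=\pi_N$, with unit highest-weight vector $\phi$. Shrink $\Omega$ so that it is invariant under conjugation by $\mathrm U_\tau$. The average of $\langle\phi|\pi(U)^\dagger V\pi(U)|\phi\rangle$ over $\mathrm U_\tau$ is $\operatorname{Tr}V/\dim\pi$. After conjugating and rescaling $V$, we may therefore assume that $\langle\phi|V|\phi\rangle=1$ and that $\|\pi(g)V\pi(g)^{-1}\|\le e^{2\varepsilon N}$ on $\Omega$.

Let $u(z)$, $z\in\mathbb C^p$, be the upper unitriangular matrices in $\mathrm{GL}_\tau$, and put
$$k_V(z,w)=\langle\phi|\pi(u(z))\,V\,\pi(u(w)^{\mathsf T})|\phi\rangle .$$
For small $z,w$, factor $u(z)u(w)^{\mathsf T}=h_-h_+$ into lower and upper triangular matrices near $\mathbf 1$. Then $g=h_-^{-1}u(z)$ lies in $\Omega$, and $g^{-1}=u(w)^{\mathsf T}h_+^{-1}$. The triangular factors act on $\langle\phi|$ and $|\phi\rangle$ by scalars, so
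$$k_V(z,w)=k_{\mathbf 1}(z,w)\,\langle\phi|\pi(g)V\pi(g)^{-1}|\phi\rangle .$$

Within each block, the Cauchy–Binet formula gives $\Delta_k(u(z)u(w)^{\mathsf T})=1+\sum_{i\le k<j}z_{ij}w_{ij}$ up to terms of degree at least three. By (4),
$$k_{\mathbf 1}(z,w)=\exp N\Big(\sum2(j-i)z_{ij}w_{ij}+O(\|(z,w)\|^3)\Big).$$
Absorb the constants $2(j-i)$ into the coordinates $w_{ij}$. Then $e^{-Nz\cdot w}k_V(z,w)$ is entire and equals $1$ at the origin. On the polydisc of any sufficiently small radius $\varrho$, it is bounded by $e^{(2\varepsilon+C\varrho^3)N}$.

Choose $\varepsilon=\varrho^3$, $n'=\lfloor\varrho^{5/2}N\rfloor$ and $\theta=\sqrt{n'/N}$. For small $\varrho$ and large $N$, the last bound is at most $e^{n'}$. Since $\theta/\varrho\le\varrho^{1/4}$, Cauchy's estimates give
$$k_V(\theta z,\theta w)=e^{n'z\cdot w}\sum_{\alpha,\beta}x_{\alpha\beta}z^\alpha w^\beta,\qquad x_{00}=1,\qquad|x_{\alpha\beta}|\le e^{n'}\varrho^{(|\alpha|+|\beta|)/4}.$$

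Use Section 3 with $n'$ in place of $n$, and consider the series $X=\sum x_{\alpha\beta}z^\alpha\xi^\beta$. It sends $e^{n'z\cdot w}$ to $k_V(\theta z,\theta w)$. Comparing powers of $w$ shows that $X$ maps polynomials into the space of functions $z\mapsto\langle\phi|\pi(u(\theta z))V|v\rangle$. Its kernel $\mathcal W$ in $\mathrm{Pol}_{n'}$ therefore has codimension at most $\operatorname{rank}V$.

Let $X_K$ be the truncation of $X$ to degree $K=\lfloor n'/(4p)\rfloor$. Then $|X_K|\ge1$, and for small $\varrho$,
$$|X-X_K|\le e^{n'}\,2^{2p}\,(2\varrho^{1/4})^{n'/(4p)} .$$
Take $B$ from Proposition 3.1 with $A=1$ and tolerance $1/4$. Fix $\varrho$ so small that the right side is at most $e^{-Bn'}$. Then $|X_Kf|\le e^{-Bn'}|f|$ on $\mathcal W$, so $\dim\mathcal W\le\frac12(n'+1)^p$. Hence $\operatorname{rank}V\ge\frac12(n'+1)^p\ge cN^p$. ∎

*Proof of Theorem 1.2(a).* Choose $\mathcal N$ as in Lemma 5.1, so small that the rate hypothesis and the bound $D(\tau\|\rho)\le r_0/2$ both hold on it. Fix a small $s>0$ and put $N=\lfloor sn\rfloor$. The constants $C$ below do not depend on $s$, and $n$ is large depending on $s$.

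Let $\chi$ be the weight with entries $\lfloor y_i\lfloor n/2\rfloor\rfloor$ on block $i$. We also write $\chi(g)$ for the corresponding product of powers of block determinants. For small $s$, $\lambda=\chi+N\zeta$ is a partition of some $\ell=n/2-O(1)$.

Each laboratory feeds a fixed pure state into all but $\ell$ of its slots. This does not increase the Schmidt number. For $\rho\in\mathcal N$, it increases probabilities by at most a constant factor.

The space $\mathcal H_\ell\otimes\mathcal H_\ell$ contains $(\dim\mathcal P_\lambda)^2$ mutually orthogonal product subspaces $\mathcal Q_\lambda^\tau\otimes\mathcal Q_\lambda^\tau$. By self-duality, each can be identified with $\operatorname{End}(\pi_N)$ with the Hilbert–Schmidt norm. Under this identification, Schmidt rank becomes matrix rank, and $g\in\mathrm{GL}_\tau$ acts as $\chi(g)^2\operatorname{Ad}(g)$, where $\operatorname{Ad}(g)V=\pi_N(g)V\pi_N(g)^{-1}$.

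Let $\bar E$ be the average of the compressions of the POVM to these subspaces. It is a POVM on $\operatorname{End}(\pi_N)$ whose effects are sums of terms $|V\rangle\langle V|$ with $\operatorname{rank}V\le M_n$.

Since $\zeta$ sums to zero on each block, $H(\lambda/\ell)\ge-\operatorname{Tr}\tau\log\tau-Cs^2$. Also $\chi(\rho)^2=e^{n\operatorname{Tr}\tau\log\rho+O(1)}$ on $\mathcal N$. Hence

$$\operatorname{Tr}\big(E_n(F)\rho^{\otimes n}\big)\ge e^{-nD(\tau\|\rho)-Cs^2n}\operatorname{Tr}\big(\bar E(F)\operatorname{Ad}(\rho)\big),\qquad\rho\in\mathcal N .\tag{12}$$

Cover $\mathcal D_d$ by finitely many closed sets, on each of which $S(\cdot\|\rho)$ varies by at most $s^2$ for every $\rho\in\mathcal N$. Let $\iota\in\operatorname{End}(\pi_N)$ be the identity, normalized to a unit vector. For each $n$, some set $F$ of the cover has $\langle\iota|\bar E(F)|\iota\rangle\ge c_s$, where $1/c_s$ is the number of sets. Splitting into finitely many subsequences, we may take $F$ fixed.

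The positive operator $\operatorname{Ad}(\rho)$ fixes $\iota$, so $\operatorname{Ad}(\rho)\ge|\iota\rangle\langle\iota|$. Comparing (12) with the rate hypothesis gives
$$\min\big\{r_0,\ \inf_FS(\cdot\|\rho)\big\}\le D(\tau\|\rho)+Cs^2\qquad(\rho\in\mathcal N).$$
For small $s$ the right side is less than $r_0$. Lemma 5.1, with $s$ replaced by a constant multiple of itself, then applies to every $\sigma\in F$. It gives $\inf_FS(\cdot\|\rho)\ge D(\tau\|\rho)-Cs^2$. Using the rate hypothesis and (12) once more, we obtain for each fixed $\rho\in\mathcal N$
$$\operatorname{Tr}\big(\bar E(F)\operatorname{Ad}(\rho)\big)\le e^{Cs^2n}.$$

Choose finitely many $\rho_j\in\mathcal N$ such that each $\rho\in\mathcal N$ satisfies $e^{-s^2}\rho_j\le\rho\le e^{s^2}\rho_j$ for some $j$. Restricting tensor powers to one of our subspaces gives $\operatorname{Ad}(\rho)\le e^{2s^2n}\operatorname{Ad}(\rho_j)$.

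Write $\bar E(F)=\sum_a|V_a\rangle\langle V_a|$ with $\operatorname{rank}V_a\le M_n$. Then
$$\sum_a|\operatorname{Tr}V_a|^2\ge c_s,\qquad\sum_a\sum_j\langle V_a|\operatorname{Ad}(\rho_j)|V_a\rangle\le e^{Cs^2n}.$$
So some nonzero $V=V_a$ satisfies $\langle V|\operatorname{Ad}(\rho)|V\rangle\le e^{Cs^2n}|\operatorname{Tr}V|^2$ for all $\rho\in\mathcal N$ at once.

For $g$ in a neighborhood $\Omega$ of $\mathbf 1$ that does not depend on $s$, the state $\rho\propto\tau g^\dagger g$ lies in $\mathcal N$. As $\tau$ is central in $\mathrm{GL}_\tau$, we have $\langle V|\operatorname{Ad}(\rho)|V\rangle=\|\operatorname{Ad}(g)V\|_2^2$. Thus $\|\operatorname{Ad}(g)V\|\le e^{CsN}|\operatorname{Tr}V|$ on $\Omega$. Fix $s$ small enough for Lemma 5.2 to apply. Then $M_n\ge c\lfloor sn\rfloor^p$ for all large $n$. ∎

## 6 A protocol that stores only the degenerate directions

It remains to prove Theorem 1.2(b). We keep the notation from the start of Section 5 and now allow $p=0$.

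Choose $b=b_n\to\infty$ with $b=o(n)$ and $2^pd^b\le\omega_n$. Split the stream into $k=\lfloor n/b\rfloor$ batches of $b$ copies. Put $n'=kb$ and discard the remaining copies.

We first describe a partial measurement of one batch. Let $P$ project $\mathcal H_b$ onto $\bigoplus_\lambda\mathcal P_\lambda\otimes\mathcal Q_\lambda^\tau$, and set
$$\Lambda_U=\sum_{\lambda\vdash_db}\Big(\frac{\dim\mathcal Q_\lambda}{\dim\mathcal Q_\lambda^\tau}\Big)^{1/2}P\,\Pi_\lambda\,(U^\dagger)^{\otimes b}.$$
Schur's lemma gives $\int\Lambda_U^\dagger\Lambda_U\,dU=\mathbf 1$, so these are the Kraus operators of an instrument.

For $g\in\mathrm U_\tau$ we have $\Lambda_{Ug}=(g^\dagger)^{\otimes b}\Lambda_U$. By rotating the output, we may therefore replace $U$ with any representative of its coset $U\,\mathrm U_\tau$. This coset has the same law as in Keyl's protocol on $b$ copies, because the $\mathrm U_\tau$-average of $|\phi_\lambda\rangle\langle\phi_\lambda|$ is the maximally mixed state on $\mathcal Q_\lambda^\tau$.

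Block upper unitriangular matrices fix $\phi_\lambda$ and are normalized by $\mathrm{GL}_\tau$, so they fix the range of $P$ pointwise. Also, $P$ commutes with $\mathrm{GL}_\tau$. Hence

$$\Lambda_U\rho^{\otimes b}\Lambda_U^\dagger\le(b+1)^m\,P\,\Gamma(U^\dagger\rho U)^{\otimes b}P\le(b+1)^m\,\Gamma(U^\dagger\rho U)^{\otimes b}.\tag{13}$$

Put $\Gamma_\rho(X)=\Gamma(e^{-X}\rho e^X)$, and note that $\operatorname{Tr}\Gamma_\rho(X)\le1$. Expanding the Schur complements gives
$$\operatorname{Tr}\Gamma_\tau(X)=1-\sum_{i<j}\frac{(y_i-y_j)^2}{y_i}\|X_{ij}\|_2^2+O(\|X\|^3).$$
Fix a closed ball $\mathcal X$ around $0$ in the coordinate $X$, on which $X\mapsto e^X\mathrm U_\tau$ is injective. Take it so small that $\operatorname{Tr}\Gamma_\rho$ has uniformly negative definite Hessian on $\mathcal X$ for all $\rho$ near $\tau$.

The protocol is as follows.

1. Apply the instrument to each batch. Call batch $j$ *good* if its coset contains $e^{X_j}$ with $X_j\in\mathcal X$, and use that representative. Otherwise call it *bad*, and replace its output by $\tau^{\otimes b}$.
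2. For each output system, measure which of the $r$ blocks it occupies. If the result is $i$, feed the system to a streaming Keyl protocol in dimension $d_i$. At the end, let $t_i$ be the fraction of systems sent to block $i$, and let $\sigma_i$ be the estimate from that block. Put $\sigma'=\bigoplus_it_i\sigma_i$.
3. Let $\bar X$ be the mean of the $X_j$ over the good batches, or $0$ if there are none. Report $\sigma=e^{\bar X}\sigma'e^{-\bar X}$.

*Proof of Theorem 1.2(b).* The protocol stores one batch and $r$ Schur registers. Its memory is at most $d^b(n+1)^p\le\omega_nn^p$.

A bad coset corresponds to a Keyl estimate outside a fixed neighborhood of $\tau$. By (6) and (7), there is $c>0$ such that, for all $\rho$ near $\tau$, a batch is bad with probability at most $\operatorname{poly}(b)e^{-cb}$.

Put $\Gamma_j=\Gamma_\rho(X_j)$ for good batches and $\Gamma_j=e^{-c}\tau$ for bad ones, and let $\bar\Gamma=\frac1k\sum_j\Gamma_j$. As reference measure for the record of one batch, use Haar measure on the good cosets plus a unit atom for "bad". The full record then has total mass at most $2^k$. By (13), the unnormalized state entering step 2 has density at most
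$$\operatorname{poly}(b)^k\bigotimes_j\Gamma_j^{\otimes b}.$$
Since $b\to\infty$, we have $\operatorname{poly}(b)^k=e^{o(n)}$.

The POVM of step 2 is permutation invariant. The expansion of $\bar\Gamma^{\otimes n'}$ contains $n'!/b!^k$ rearrangements of $\bigotimes_j\Gamma_j^{\otimes b}$, each with coefficient $k^{-n'}$. We may therefore replace $\bigotimes_j\Gamma_j^{\otimes b}$ by $\bar\Gamma^{\otimes n'}$ at the cost of a factor $k^{n'}b!^k/n'!\le(e\sqrt b)^k=e^{o(n)}$.

By (7) and the multinomial bound, on this input the outcome of step 2 has density at most $\operatorname{poly}(n)e^{-n'S'(\sigma'\|\bar\Gamma)}$. Here $S'$ is the right side of (5), with $U\in\mathrm U_\tau$ and $x$ ordered within each block. It satisfies (6), and it equals $S$ for $\sigma'$ near $\tau$. It now suffices to prove, for small $r_0$ and $\rho$ near $\tau$, that every record and every $\sigma'$ satisfy

$$S'(\sigma'\|\bar\Gamma)\ge\min\{r_0,\,S(\sigma\|\rho)\}.\tag{14}$$

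Suppose $S'(\sigma'\|\bar\Gamma)\le r_0\le c/2$. By (6), $\operatorname{Tr}\bar\Gamma\ge e^{-r_0}$. Bad batches have smaller trace than this. So good batches exist, and their mean trace is at least $e^{-r_0}$. By concavity, $\operatorname{Tr}\Gamma_\rho(\bar X)\ge e^{-r_0}$ as well.

Put $Y=\bar\Gamma-\Gamma_\rho(\bar X)$. Since the $X_j-\bar X$ sum to zero,
$$kY=\sum_{\rm good}\Big(\Gamma_\rho(X_j)-\Gamma_\rho(\bar X)-\mathrm d\Gamma_\rho(\bar X)[X_j-\bar X]\Big)+\sum_{\rm bad}\Big(e^{-c}\tau-\Gamma_\rho(\bar X)\Big).$$
A good term has norm $O(\|X_j-\bar X\|^2)$ and trace at most $-c'\|X_j-\bar X\|^2$, for a constant $c'>0$. A bad term has bounded norm and trace at most $e^{-c}-e^{-c/2}<0$. Hence
$$\|Y\|\le-C_1\operatorname{Tr}Y\le C_1r_0 .$$
The constant $C_1$ remains valid when we decrease $r_0$ or shrink the neighborhood of $\tau$.

On $\mathcal X$, the function $\operatorname{Tr}\Gamma_\tau$ attains the value $1$ only at $0$. So $\bar X\to0$ uniformly as $r_0\to0$ and $\rho\to\tau$. Consequently $\Gamma_\rho(\bar X)$, $\bar\Gamma$ and, by (6), $\sigma'$ all tend to $\tau$. In particular, (11) gives $S(\sigma\|\rho)=S(\sigma'\|\Gamma_\rho(\bar X))$.

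Consider the derivative of (5) in its second argument, in the direction $Y$. When both arguments equal $\tau$, it is $-\operatorname{Tr}Y$ for every $U\in\mathrm U_\tau$. It depends continuously on $x$, $U$ and the second argument. So for small $r_0$ and $\rho$ near $\tau$, it is at least $-\operatorname{Tr}Y-\|Y\|/C_1\ge0$ along the segment from $\Gamma_\rho(\bar X)$ to $\bar\Gamma$. Therefore
$$S'(\sigma'\|\bar\Gamma)=S(\sigma'\|\bar\Gamma)\ge S(\sigma'\|\Gamma_\rho(\bar X))=S(\sigma\|\rho).$$
This proves (14). Integrating over all outcomes whose estimate lies in $F$ gives (2) with $J=\min\{S,r_0\}$. ∎
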